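\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Algorithmic statistics:\\ when the profile determines a normal object}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The profile of a string records the trade-off between the complexity and the size of its models. A string is normal if this trade-off is attained by strong models, which short total programs compute from the string. Milovanov showed that normal strings can have any admissible profile. We study the uniqueness question: how can two normal strings with the same profile differ?

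Let the strings have length $n$, and let the assumptions below hold with accuracy $\eps\ge\log n$. The conclusions then hold with accuracy $O(\sqrt{n\eps})$. We first show that every normal string is totally equivalent to a string whose prefixes define best fitting models. Moreover, two normal strings with the same profile have the same images under short total programs, as far as complexities and profiles can tell.

Our main result concerns $\Omega$-normal strings. For these, strong models attain a finer curve, the $\Omega$-profile, which describes the models computable from prefixes of Chaitin's number $\Omega$. Two $\Omega$-normal strings have the same $\Omega$-profile if and only if they agree on every simple Lipschitz functional of Kolmogorov complexity that respects total equivalence. This covers all formulas in plain and total conditional complexity, with any fixed number of quantifiers over strings of length $O(n)$. The common value is computable from the curve, and the accuracy $O(\sqrt{n\eps})$ is optimal.

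The ordinary profile suffices for normal strings whose profile falls with slope bounded away from $-1$ up to the minimal sufficient statistic and whose noise is independent of $\Omega$.
\end{abstract}

\section{Introduction}

We begin with the notions that we use; see \cite{suv,vs} for background. Strings are binary, $l(x)$ is the length of $x$, and logarithms are binary. Finite sets, tuples and tables of functions are identified with their codes.

Throughout the paper $n$ is a large integer, $\eps$ is an integer with $\log n\le\eps\le n$, and
$$
\Delta=\lceil\sqrt{n\eps}\,\rceil,\qquad N=Ln.
$$
Here $L$ is an arbitrary, sufficiently large integer constant. Constants in $O(\cdot)$ may depend on $L$.

\subsection{Algorithmic information theory}

Fix a universal decompressor $D$. The complexity $C(y\cnd x)$ is the least length of a program $p$ with $D(p,x)=y$, and $C(y)$ is the complexity with empty condition. Symmetry of information says that $C(x,y)=C(x)+C(y\cnd x)+O(\log C(x,y))$.

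The \emph{total conditional complexity} $CT(y\cnd x)$ is defined in the same way, except that $p$ must halt on every input. Put
$$
DT(x,y)=CT(x\cnd y)+CT(y\cnd x).
$$
Strings with small $DT(x,y)$ are called \emph{totally equivalent}.

\subsection{Algorithmic statistics: basic notions}

A \emph{model} for $x$ is a finite set $A\ni x$. Its \emph{two-part length} is $C(A)+\log|A|$. The \emph{profile} of $x$ is
$$
P_x=\{(a,b)\in\mathbb N^2\mid \exists A\ni x:\ C(A)\le a,\ \log|A|\le b\}.
$$
Two such sets are \emph{$\eps$-close} if each lies in the $\eps$-neighborhood of the other. Taking images of models shows that $P_x$ and $P_y$ are $O(DT(x,y)+1)$-close.

A model can be \emph{split} into $2^i$ parts of almost equal size. Up to logarithmic terms, this adds at most $i$ to its complexity and subtracts $i$ from its log-size. So the boundary of $P_x$ has slope $-1$ or steeper. Vereshchagin and Vit\'anyi \cite{vv} proved that essentially every simple curve of this kind occurs.

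A model whose two-part length is about $C(x)$ is a \emph{sufficient statistic}. A sufficient statistic of least complexity is \emph{minimal}. It is meant to hold the useful information in $x$, while the index of $x$ in it is regarded as noise.

\subsection{Universal models}

By \cite{gtv,vv}, one small family of models attains the profiles of all strings. Its members carry the same information as prefixes of Chaitin's number $\Omega$. We use a version of this family defined by time bounds; for the connection between profiles and busy beaver time bounds see \cite{abst} and \cite[Section 5]{vs}.

Fix a universal prefix machine, and give a program $p$ the weight $2^{-l(p)}$. The total weight of the halting programs is $\Omega$. Let $\omega_t$ be the first $t$ bits of $\Omega$; recall that $C(\omega_t)\ge t-O(\log t)$. Let $\tau_t$ be the first time at which the programs that have halted have weight at least $0.\omega_t$. Then:
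\begin{itemize}
\item $\tau_t$ is computable from $\omega_t$;
\item $\omega_t$ is computable from $t$ and any $\tau\ge\tau_t$;
\item the programs that halt after time $\tau_t$ have total weight less than $2^{-t}$.
\end{itemize}

Define
$$
C_t(y\cnd w)=\min\{l(p)\mid D(p,(w,\omega_s))=y\text{ within $\tau_t$ steps, for some }s\le t\}.
$$
We write $C_t(y)$ when $w$ is empty. This quantity does not increase with $t$. Our universal models are the sets $U_{t,b}=\{y\mid C_t(y)\le b\}$.

The next lemma collects standard facts in this notation. Its last item is the universality theorem of \cite{gtv,vv}. We write $t^+$ for $t+O(\log n)$.

\begin{lemma}[Proved in Appendix]\label{basic}
Assume that $t,a,b$ and the complexities and log-sizes on the right-hand sides are $O(n)$.

1) Every integer of complexity at most $t$ is at most $\tau_{t^+}$.

2) The set $U_{t,b}$ is computable from $\omega_t$ and $b$, and its log-size is at most $b+O(\log n)$. Conversely, if $y\in T$ and $C(T\cnd\omega_t)\le a$, then $C_{(t+a)^+}(y)\le a+\log|T|+O(\log n)$.

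3) We have
\begin{align*}
C_{t^+}(y,w)&\le C_t(y)+C_t(w\cnd y)+O(\log n),\\
C_{t^+}(y)+C_{t^+}(w\cnd y)&\le C_t(y,w)+O(\log n).
\end{align*}

4) For every model $A$ for $y$ there is $s$ such that $C(\omega_s\cnd A)=O(\log n)$ and
\begin{align*}
s+C(A\cnd\omega_s)&\le C(A)+O(\log n),\\
s+C_{s^+}(y)&\le C(A)+\log|A|+O(\log n).
\end{align*}
\end{lemma}

Call a computation by a fixed algorithm \emph{$t$-fast} if its time is bounded by a fixed computable function of $n$ and $\tau_t$. By item 1, it takes at most $\tau_{t^+}$ steps, even when simulated by $D$. So if $y$ is computed $t$-fast from $w$, $\omega_t$ and $a$ further bits, then $C_{t^+}(y\cnd w)\le a+O(\log n)$.

\begin{definition}
The \emph{$\Omega$-profile} of a string $x$ of length $n$ is the function $q_x(t)=\min\{n,C_t(x)\}$ on $\{0,\dots,N\}$. Non-increasing functions $q,g$ on this set are \emph{$\eps$-close} if $q(t+\eps)\le g(t)+\eps$ and $g(t+\eps)\le q(t)+\eps$ for all $t\le N-\eps$.
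\end{definition}

By items 2 and 4 and splitting, the $\Omega$-profile determines the profile:
\begin{equation}\label{pq}
P_x\text{ is $O(\log n)$-close to }\{(a,b)\mid\exists t\le\min\{a,N\}:\ t+q_x(t)\le a+b\}.
\end{equation}

\subsection{Strong models and normal strings}

Universal models have a disturbing consequence: whatever the data, its useful information is just a prefix of $\Omega$. To avoid this conclusion, Vereshchagin \cite{nkv} proposed to compare objects by total programs only.

A model $A$ for $x$ is \emph{$\eps$-strong} if $CT(A\cnd x)\le\eps$. The string $x$ is \emph{$\eps$-normal} if for every $(a,b)\in P_x$ it has an $\eps$-strong model of complexity at most $a+\eps$ and log-size at most $b+\eps$.

Not every string is normal \cite{nkv}. Milovanov \cite{mil} showed that normal strings realize every simple admissible profile, using \emph{cylinders} (all extensions of a given prefix to a given length) as models. He also proved that a strong minimal sufficient statistic of a normal string is normal, and that the universal models of \cite{gtv} need not be strong. These results are surveyed in \cite[Section 7]{vs}. Strong models defined by group actions are studied in \cite{ban}.

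These works do not say what distinguishes one normal object from another once the profile is fixed. This question is a test of the whole approach, since strong models were meant to reveal information specific to the data. We give the following answers, all with accuracy $O(\Delta)$.

Section~\ref{same} deals with arbitrary $\eps$-normal strings. Each is totally equivalent to a string whose profile is attained by cylinders (Theorem~\ref{nf}). If two of them have $\eps$-close profiles, then any tuple of fixed arity and linear length obtained from one by a short total program has a counterpart obtained from the other, with the same complexities and profiles (Theorem~\ref{images}).

Section~\ref{omega} introduces $\Omega$-normal strings, whose $\Omega$-profile is attained by strong models. Every simple non-increasing curve is the $\Omega$-profile of such a string. A normal string is $\Omega$-normal if its profile is steep up to the minimal sufficient statistic and its noise is independent of $\Omega$.

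Our main result is Theorem~\ref{main} in Section~\ref{indist}: the $\Omega$-profile of an $\Omega$-normal string determines \emph{all} its invariants. An invariant is a simple Lipschitz functional of the complexity function that respects total equivalence. It may refer to other strings and models through nested quantifiers. So for these strings the difficulty returns in a new form. Their useful information does depend on the data, but it has no invariant feature other than a curve.

Section~\ref{sharp} proves the converse of Theorem~\ref{main} and shows that its accuracy is optimal. We do not classify the invariants of normal strings that are not $\Omega$-normal.

\section{Normal strings with the same profile}\label{same}

\begin{theorem}\label{nf}
For every $\eps$-normal string $x$ of length $n$ there is a string $z$ of length $O(n)$ with $DT(x,z)=O(\Delta)$ and the following property. For every $(a,b)\in P_z$, some prefix $u$ of $z$ satisfies $C(u)\le a+O(\Delta)$ and $l(z)-l(u)\le b+O(\Delta)$.
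\end{theorem}

\begin{theorem}\label{images}
Fix $k$. Let $x,x'$ be $\eps$-normal strings of length $n$ with $\eps$-close profiles. Let $y=(y_1,\dots,y_k)$ be a tuple of strings of length at most $N$ with $CT(y\cnd x)\le\Delta$. Then there is a tuple $y'$ with $CT(y'\cnd x')=O(\Delta)$ such that, for every $S\subseteq\{1,\dots,k\}$, the subtuples $y_S$ and $y'_S$ have $O(\Delta)$-close profiles. In particular, $C(y_S)=C(y'_S)+O(\Delta)$.
\end{theorem}

Here and in Section~\ref{indist} we put $\gamma=c\eps$ for a large integer constant $c$. The constants in the terms $O(\eps)$ and $O(\log n)$ do not depend on $c$, so $\gamma$ exceeds all these terms. The constants in $O(\Delta)$ may depend on $c$.

The first lemma turns a sequence of strong models into coordinates. It iterates the passage from a strong model to a partition used in \cite{nkv,mil}.

\begin{lemma}\label{code}
Let $A_0,\dots,A_r$ be $\eps$-strong models for $x\in\{0,1\}^n$, where $r=O(n/\Delta)$, and let $A_{r+1}=\{x\}$. There are a \emph{key} of $O(\Delta)$ bits and a string $w=w_0\dots w_r$ such that for all $j\le r$:

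1) $l(w_j\dots w_r)\le\log|A_j|+r+1$;

2) given the key and $A_0,\dots,A_j$, each of $w_j$ and $A_{j+1}$ is computed $O(\eps)$-fast from the other.

\noindent Moreover, the key determines all $l(w_j)$, and $DT(x,w)\le C(A_0)+O(\Delta)$.
\end{lemma}

\begin{proof}
For $j\le r$, let $p_j$ be a total program of length at most $\eps$ with $p_j(x)=A_j$. Let $p_{r+1}(v)=\{v\}$. Put
$$
B_j=\{v\in\{0,1\}^n\mid v\in A_i\text{ and }p_i(v)=A_i\text{ for all }i\le j\},\qquad b_j=\lfloor\log|B_j|\rfloor .
$$
The key consists of $n$ and all $p_j$ and $b_j$.

Group the strings $v\in B_j$ with $v\in p_{j+1}(v)$ by the value $p_{j+1}(v)$. Fewer than $2^{b_j-b_{j+1}+1}$ groups have at least $2^{b_{j+1}}$ elements, and $B_{j+1}$ is one of them. Let $w_j$ be its ordinal number among them, written with $b_j-b_{j+1}+1$ bits.

Summing the lengths gives item 1. By Lemma~\ref{basic}(1), the tables of the $p_j$ on $\{0,1\}^n$ are computed $O(\eps)$-fast, which gives item 2. Given the key and $A_0$, the maps between $x$ and $w$ use only total programs and finite searches. They become total if we return a default value whenever a search fails. Only the map from $w$ to $x$ needs $A_0$.
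\end{proof}

\paragraph{Construction of $z$.}
Let $x$ be $\eps$-normal, and put $\lambda_*=C(\{x\})$. For $\lambda\ge\lambda_*$ let $\alpha(\lambda)$ be the least complexity of a model for $x$ with two-part length at most $\lambda$. This function is non-increasing and bounded by $\lambda_*\le n+O(1)$.

Let $r=\lceil2n/\Delta\rceil+1$. Consider the progressions $\lambda_1>\dots>\lambda_r$ with difference $\Delta$ and $\lambda_*\le\lambda_r<\lambda_*+\Delta$. Averaging over these $\Delta$ progressions, we find one with
\begin{equation}\label{avg}
\sum_j\bigl(\alpha(\lambda_j)-\alpha(\lambda_j+\gamma)\bigr)\le\gamma\lambda_*/\Delta=O(\Delta).
\end{equation}
Put $a_j=\alpha(\lambda_j)$. Then $a_1\le\dots\le a_r$, and $a_1=O(\log n)$ because $\lambda_1\ge2n$.

By normality there are $\eps$-strong models $A_j$ with $C(A_j)\le a_j+\eps$ and $\log|A_j|\le\lambda_j-a_j+\eps$. Let $s_j$ be given by Lemma~\ref{basic}(4) for $A_j$. Then $x$ lies in a universal model of complexity at most $s_j+O(\log n)$ and two-part length at most $\lambda_j+\gamma$. Hence $s_j\ge\alpha(\lambda_j+\gamma)-O(\log n)$. We also have
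$$
s_j+C(A_j\cnd\omega_{s_j})\le a_j+O(\eps).
$$
By \eqref{avg}, shortest programs mapping $\omega_{s_j}$ to $A_j$ have total length $O(\Delta)$. By Lemma~\ref{basic}(1), the $j$th program halts within $\tau_{a_j+\gamma}$ steps.

Call a level $t\ge\gamma$ \emph{clear} if $|t-a_j|>2\gamma$ for all $j$. Only $O(r\gamma)=O(\Delta)$ levels are not clear. For a clear $t=O(n)$, let $j(t)$ be the last $j$ with $a_j<t$. We claim that
\begin{equation}\label{clear}
C_{t+\gamma}(x)\ge\lambda_{j(t)}-t-O(\Delta).
\end{equation}
Indeed, let $b=C_{t+\gamma}(x)$ and $j=j(t)$. The model $U_{t+\gamma,b}$ has complexity at most $t+2\gamma$ and two-part length at most $t+b+O(\Delta)$. If $j<r$, its complexity is less than $a_{j+1}$, so its two-part length exceeds $\lambda_j-\Delta$. If $j=r$, its two-part length is at least $C(x)-O(\log n)\ge\lambda_r-O(\Delta)$.

Choose a clear level $t_0$ with $\Delta+\gamma\le t_0=O(\Delta)$, and put $j_0=j(t_0)$. Apply Lemma~\ref{code} to $A_{j_0},\dots,A_r$. Let $z$ be the resulting string, possibly followed by $O(\Delta)$ zeros, and let $m=l(z)$. Then $DT(x,z)=O(\Delta)$.

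For $j\ge j_0$ let $u_j$ consist of the first $j-j_0$ blocks of $z$. Let $F$ be a string of $O(\Delta)$ bits containing $m$, the key, the numbers $s_j$ and the programs for the $A_j$. Then $u_j$ is computed $(a_j+\gamma)$-fast from $F$ and $\omega_{a_j+\gamma}$, and
\begin{equation}\label{uj}
C(u_j)\le a_j+O(\Delta),\qquad m-l(u_j)\le\lambda_j-a_j+O(\Delta).
\end{equation}
The string $x$ is computed $t_0$-fast from $z$, $F$ and $\omega_{t_0}$. So \eqref{clear} and \eqref{uj} give
\begin{equation}\label{len}
m=\lambda_{j_0}+O(\Delta),\qquad C_{t_0+\gamma}(x)\ge m-O(\Delta).
\end{equation}

We now compute the profile of any simple image of $z$. Write $w^i$ for the prefix of length $i$ of a string $w$. For a function $f$ on $\{0,1\}^m$ put
$$
\pi_i(f,w)=\bigl\lceil-\log\Pr\nolimits_v[f(w^iv)=f(w)]\bigr\rceil,
$$
where $v$ is uniform in $\{0,1\}^{m-i}$.

\begin{lemma}\label{formula}
Let $f$ have complexity $O(\Delta)$ and values of length $O(n)$, and let $y=f(z)$.

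1) For every $i\le m$ we have $(C(z^i)+O(\Delta),\ \pi_i(f,z))\in P_y$.

2) For every $(a,b)\in P_y$ there is $i$ of the form $l(u_j)$ such that $C(z^i)\le a+O(\Delta)$ and $C(z^i)+\pi_i(f,z)\le a+b+O(\Delta)$.
\end{lemma}

\begin{proof}
Write $\pi_i=\pi_i(f,z)$. For item 1, take the set of values that $f(z^iv)$ assumes with probability at least $2^{-\pi_i}$.

For item 2, the choice $i=0$ works if $a+b\ge m$. Otherwise Lemma~\ref{basic}(4) gives $s\le a+O(\log n)$ with $C_{s^+}(y)\le a+b-s+O(\log n)$. Choose a clear $t$ with
$$
\max\{s,t_0,C(f)\}+\gamma\le t\le s+O(\Delta),
$$
and put $j=j(t)$ and $i=l(u_j)$.

At most $2^{m-i-\pi_i+1}$ extensions of $u_j$ are mapped by $f$ to $y$. We can compute $x$ $t$-fast from $\omega_t$, $F$, descriptions of $f$ and $y$, and the index of $z$ among these extensions. By \eqref{clear} and \eqref{uj},
$$
\lambda_j-t\le(a+b-s)+(\lambda_j-a_j-\pi_i)+O(\Delta).
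$$
Thus $a_j+\pi_i\le a+b+O(\Delta)$. Also $a_j<t\le a+O(\Delta)$. The bound on $C(u_j)$ in \eqref{uj} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nf}]
Apply Lemma~\ref{formula}(2) to the identity function, for which $\pi_i=m-i$. If $C(z^i)<a$, extend the prefix $z^i$ by $a-C(z^i)$ bits, or to the end of $z$ if that comes first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{images}]
Construct $z$ and $z'$ using a level $t_0$ that is clear for both $x$ and $x'$.

Since the profiles are $\eps$-close, $x'$ has a model of complexity less than $t_0$ and two-part length at most $\lambda_{j_0}+O(\eps)$. Lemma~\ref{basic}(4) gives $C_{t_0+\gamma}(x')\le\lambda_{j_0}+O(\eps)$, so $l(z')\le l(z)+O(\Delta)$ by \eqref{len}. The symmetric bound holds too. We use the zero padding to give both strings the same length $m$.

The profiles of $z$ and $z'$ are $O(\Delta)$-close, and $(C(z^i)+O(\log n),m-i)\in P_z$. By the property in Theorem~\ref{nf}, $z'$ has a prefix of length at least $i-O(\Delta)$ and complexity at most $C(z^i)+O(\Delta)$. Using symmetry again,
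\begin{equation}\label{pref}
C(z'^i)=C(z^i)+O(\Delta)\quad\text{for all }i\le m.
\end{equation}

Let $f$ be the decoding map from $z$ to $x$ followed by the total program from $x$ to $y$. Values of the wrong format are replaced by a default tuple. As $t_0\ge\Delta+\gamma$, the table of $f$ is computed $t_0$-fast from $\omega_{t_0}$ and $O(\Delta)$ bits. Let $f_S$ denote its projections.

Let $R$ be the set of all lengths $l(u_j)$ and $l(u'_j)$, so $|R|\le2r$. Put
$$
G=\{w\in\{0,1\}^m\mid\pi_i(f_S,w)=\pi_i(f_S,z)\text{ for all $S$ and all }i\in R\}.
$$
This set contains $z$. It is specified by $f$ and $O(r\log n)=O(\Delta)$ further bits. Hence $C_{t_0+\gamma}(x)\le\log|G|+O(\Delta)$, and \eqref{len} gives $|G|\ge2^{m-O(\Delta)}$.

As in Lautemann's argument \cite{lau}, $\lceil(m+1)2^m/|G|\rceil$ random shifts of $G$ cover $\{0,1\}^m$ with positive probability. We can find such a list of shifts from $G$ by search. So there is $\sigma$ with $C(\sigma)=O(\Delta)$ and $z'\oplus\sigma\in G$.

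Put $f'(w)=f(w\oplus\sigma)$ and $y'=f'(z')$. Then $CT(y'\cnd x')=O(\Delta)$. Shifts map cylinders to cylinders, so for $i\in R$
$$
\pi_i(f'_S,z')=\pi_i(f_S,z'\oplus\sigma)=\pi_i(f_S,z).
$$
Let $(a,b)\in P_{y_S}$, and take $i$ from Lemma~\ref{formula}(2). Lemma~\ref{formula}(1) for $z'$, together with \eqref{pref} and splitting, gives $(a+O(\Delta),b+O(\Delta))\in P_{y'_S}$. The other inclusion is proved in the same way.
\end{proof}

\section{$\Omega$-normal strings}\label{omega}

\begin{definition}
A string $x$ of length $n$ is \emph{$\eps$-$\Omega$-normal} if for every $t\le N$ it has an $\eps$-strong model $A$ with $C(A\cnd\omega_t)\le\eps$ and $\log|A|\le q_x(t)+\eps$.
\end{definition}

Such a string is $O(\eps)$-normal. This follows from \eqref{pq}, since splitting a strong model gives a strong model. Strong models that are simple given a prefix of $\Omega$ already appear in the proof of the hereditary theorem in \cite{mil}. Our definition asks for them at every level $t$.

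Existence follows from a version of the construction of \cite{vv} for cylinders.

\begin{theorem}[Proved in Appendix]\label{exist}
Let $m\le2n$, and let $g\colon\{0,\dots,N\}\to\{0,\dots,m\}$ be non-increasing. There is a string $z$ of length $m$ such that for all $t\le N$:

1) $C_t(z)\ge g(t)-O(\log n)$;

2) the prefix of $z$ of length $m-g(t)$ is computable from $m$, $g$ and $\omega_t$.

\noindent If $m=n$, then $z$ is $\delta$-$\Omega$-normal and $q_z$ is $\delta$-close to $g$, where $\delta=C(g)+O(\log n)$.
\end{theorem}

For steep profiles, ordinary normality is enough. Fix a constant $\eta>0$. Call a function $h\colon\{0,\dots,a\}\to\{0,\dots,n\}$ \emph{steep} if
$$
h(s)-h(t)\ge(1+\eta)(t-s)-1\quad\text{for all }s\le t\le a.
$$
Let $P(h)$ be the set of pairs $(i,b)$ such that $t+h(t)\le i+b$ for some $t\le\min\{i,a\}$. Its boundary follows $h$ up to the point $(a,h(a))$, which corresponds to the minimal sufficient statistic, and then has slope $-1$.

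\begin{theorem}\label{steep}
Let $h$ be steep. Let $x$ be an $\eps$-normal string of length $n$ such that $P_x$ is $\eps$-close to $P(h)$ and $C(x\cnd\omega_N)\ge h(a)-\eps$. Then $x$ is $O(\eps)$-$\Omega$-normal, and $q_x$ is $O(\eps)$-close to $g(t)=h(\min\{t,a\})$. The constants depend on $\eta$.
\end{theorem}

The assumption on $C(x\cnd\omega_N)$ says that $\Omega$ does not help to compress the noise in $x$. It is void if $h(a)=0$, that is, if $x$ consists of useful information only.

\begin{proof}
Let $t\le a$. By normality, $x$ has an $\eps$-strong model $A_t$ with $C(A_t)\le t+O(\eps)$ and $\log|A_t|\le h(t)+O(\eps)$. Take $s$ for $A_t$ from Lemma~\ref{basic}(4).

The string $x$ has a universal model of complexity at most $s+O(\log n)$ and two-part length at most $t+h(t)+O(\eps)$. So some $s'\le s+O(\eps)$ satisfies $s'+h(s')\le t+h(t)+O(\eps)$. Steepness gives $s\ge t-O(\eps)$. Since $s+C(A_t\cnd\omega_s)\le t+O(\eps)$, we get $C(A_t\cnd\omega_t)=O(\eps)$.

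For $t>a$ put $A_t=A_a$. By Lemma~\ref{basic}(2), $q_x(t+O(\eps))\le g(t)+O(\eps)$.

Conversely, Lemma~\ref{basic}(2) gives $(t',q_x(t)+O(\eps))\in P(h)$ for some $t'=t+O(\eps)$. If $t'\le a$, this implies $g(t')\le q_x(t)+O(\eps)$. If $t'>a$, the same inequality follows from $C(x\cnd\omega_N)\le C_t(x)+O(\log n)$. So $q_x$ is $O(\eps)$-close to $g$, and $A_{t'}$ witnesses $O(\eps)$-$\Omega$-normality at level $t$.
\end{proof}

\begin{example}\label{halves}
Strings with the same $\Omega$-profile need not be totally equivalent, even if they have no noise. Apply Theorem~\ref{exist} with $m=2n$, where $g(t)=2n$ for $t<n/2$ and $g(t)=0$ otherwise.

The halves $x,x'$ of $z$ are $O(\log n)$-$\Omega$-normal. Both have complexity $n/2+O(\log n)$, and both $\Omega$-profiles drop from about $n$ to about $0$ near $t=n/2$.

If a total program $p$ maps $x$ to $x'$, then $z$ has a model of complexity $l(p)+O(\log n)$ and log-size at most $n$. By Lemma~\ref{basic}(2), this forces $CT(x'\cnd x)\ge n/2-O(\log n)$.
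\end{example}

\section{Indistinguishability of $\Omega$-normal strings}\label{indist}

\begin{definition}
A \emph{functional} $\Phi$ consists of a finite set $W$ of strings and a table. The table assigns an integer $\Phi(x,e)\in[-LN,LN]$ to every string $x$ of length at most $n$ and every function $e\colon W\to\{0,\dots,N\}$. We require that $C(\Phi)\le L\log n$ and
$$
|\Phi(x,e)-\Phi(x,e')|\le L\max_{y\in W}|e(y)-e'(y)|.
$$
Let $\bar C$ be the restriction of $\min\{C,N\}$ to $W$. The function $I(x)=\Phi(x,\bar C)$ is an \emph{invariant} if
$$
|I(x)-I(x')|\le L\,(DT(x,x')+\log n)
$$
for all $x,x'$ of length at most $n$.
\end{definition}

There is no bound on the size of $W$. It may contain codes of models, of models for models, and of functions on them.

\begin{example}\label{formulas}
Take the quantities $C(\cdot\cnd\cdot)$ and $CT(\cdot\cnd\cdot)$ for tuples made of $x$ and variables $y_1,\dots,y_k$, which range over strings of length $O(n)$. Combine them in a fixed formula using sums, differences, integer parameters of size $O(n)$, $\min$, $\max$, and the quantifiers $\min_{y_i}$ and $\max_{y_i}$.

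For large $L$, the result is within $O(\log n)$ of an invariant. Indeed, up to $O(\log n)$ we have $C(u\cnd v)=C(u,v)-C(v)$, and $CT(u\cnd v)$ is the least complexity of a table of a function, defined on all tuples of the relevant lengths, that maps $v$ to $u$. Replacing $x$ by $x'$ changes each term by $O(DT(x,x')+\log n)$.

The variables may also range over models $A$ for $x$ that consist of strings of length at most $n$. We then allow the terms $\lceil\log|A|\rceil$, $C(\cdot)$ and $CT(\cdot\cnd\cdot)$, with complexities truncated at $N$. Invariance holds because some permutation of complexity $O(DT(x,x')+\log n)$ maps $x$ to $x'$ \cite{mmsv}, and it carries the models for $x$ to those for $x'$.
\end{example}

Describing strings by quantified statements about complexities goes back to Muchnik and Romashchenko \cite{mr}.

\begin{theorem}\label{main}
There is a computable function $V(\Phi,g,n,\eps)$ with the following property. Let $I$ be an invariant given by a functional $\Phi$, and let $g\colon\{0,\dots,N\}\to\{0,\dots,n\}$ be non-increasing. If $x$ is an $\eps$-$\Omega$-normal string of length $n$ and $q_x$ is $\eps$-close to $g$, then
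$$
I(x)=V(\Phi,g,n,\eps)+O(\sqrt{n\eps}).
$$
In particular, two $\eps$-$\Omega$-normal strings of length $n$ with $\eps$-close $\Omega$-profiles agree on all invariants up to $O(\sqrt{n\eps})$.
\end{theorem}

The curve $g$ need not be simple. The theorem applies, for instance, to the two strings of Example~\ref{halves}, although they are far from totally equivalent. With Theorem~\ref{steep} it gives a statement about ordinary profiles.

\begin{corollary}\label{cor}
Let $h$ be steep. All $\eps$-normal strings $x$ of length $n$ such that $P_x$ is $\eps$-close to $P(h)$ and $C(x\cnd\omega_N)\ge h(a)-\eps$ agree on all invariants up to $O(\sqrt{n\eps})$.
\end{corollary}

The proof of Theorem~\ref{main} has two parts. We first recode $x$ as a sequence of blocks, each of which looks random at one level and is known at the next. We then define a game in which such blocks are chosen one at a time, and show that $I(x)$ is close to its value.

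We may assume that $6\gamma\le\Delta$. Otherwise $n=O(\Delta)$, and $V=0$ will do.

Let $r=\lfloor N/\Delta\rfloor-2$ and $t_j=t_0+j\Delta$ for $0\le j\le r$. Choose the first $t_0\in\{0,\dots,\Delta-1\}$ for which the numbers $d_j=g(t_j)-g(t_j+6\gamma)$ satisfy
\begin{equation}\label{flat}
\sum_jd_j\le6\gamma n/\Delta=O(\Delta).
\end{equation}
It exists by averaging. Note that $N-3\Delta\le t_r\le N-\Delta$.

Put $m_j=g(t_j)-g(t_{j+1})$ for $j<r$, and $m_r=g(t_r)$. These numbers depend only on $g,n,\eps$, and their sum is $g(t_0)\le n$. We write $[u]_+$ for $\max\{u,0\}$.

\begin{lemma}\label{blocks}
There are a string $z=z_0\dots z_r$ with $l(z_j)=m_j$ and a string $F$ of $O(\Delta)$ bits, containing all $t_j$ and $m_j$, such that:

1) $DT(x,z)=O(\Delta)$;

2) $z_0,\dots,z_{j-1}$ are computed $(t_j+O(\eps))$-fast from $F$ and $\omega_{t_j}$, for all $j\le r$;

3) $\sum_j\bigl[m_j-C_{t_j+\gamma}(z_j\cnd F)\bigr]_+=O(\Delta)$.
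\end{lemma}

\begin{proof}
Apply $\Omega$-normality at the levels $t_j+\eps$. We get $\eps$-strong models $A_0,\dots,A_r$ with
$$
C(A_j\cnd\omega_{t_j})=O(\eps),\qquad\log|A_j|\le g(t_j)+2\eps.
$$
Put $A_{r+1}=\{x\}$. We claim that for every string $H$ of length $O(n)$,
\begin{equation}\label{tele}
\sum_{j=0}^r\bigl[m_j-C_{t_j+2\gamma}(A_{j+1}\cnd H)\bigr]_+\le l(H)+O(\Delta).
\end{equation}
The point is that $l(H)$ is paid only once, rather than in every term.

Let $\varphi_j=C_{t_j+2\gamma}(H)$ for $j\le r$, and $\varphi_{r+1}=0$. This sequence is non-increasing, and $\varphi_0\le l(H)+O(1)$. Suppose that the $j$th term of \eqref{tele} is positive. Then the two inequalities of Lemma~\ref{basic}(3) apply and give
$$
\varphi_j+C_{t_j+2\gamma}(A_{j+1}\cnd H)\ge C_{t_j+4\gamma}(A_{j+1})+C_{t_j+4\gamma}(H\cnd A_{j+1})-O(\log n).
$$

We bound the two terms on the right. Since $x$ is given by its index in $A_{j+1}$,
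$$
C_{t_j+4\gamma}(A_{j+1})\ge q_x(t_j+5\gamma)-\log|A_{j+1}|-O(\log n)\ge m_j-d_j-O(\eps).
$$
For $j<r$ we have $C_{t_{j+1}+\gamma}(A_{j+1})=O(\eps)$ and $t_j+4\gamma\le t_{j+1}+\gamma$. Hence
$$
C_{t_j+4\gamma}(H\cnd A_{j+1})\ge\varphi_{j+1}-O(\eps),
$$
and this is trivially true for $j=r$.

So the $j$th term of \eqref{tele} is at most $d_j+(\varphi_j-\varphi_{j+1})+O(\eps)$. This bound is non-negative, so it holds for the zero terms too. Summing, and using \eqref{flat} and $(r+1)\eps=O(\Delta)$, we get \eqref{tele}.

Now apply Lemma~\ref{code} to obtain $w_0\dots w_r$. Let $F_0$ contain the key, all $t_j$ and $m_j$, and shortest programs mapping $\omega_{t_j}$ to $A_j$. It has $O(\Delta)$ bits. From $F_0$ and $\omega_{t_j}$ we compute $A_0,\dots,A_j$ and $w_0,\dots,w_{j-1}$. Given also $w_j$, we compute $A_{j+1}$. These computations are $(t_j+O(\eps))$-fast by Lemma~\ref{basic}(1).

Thus \eqref{tele} for $H=F_0$ gives $\sum_j[m_j-l(w_j)]_+=O(\Delta)$. On the other hand,
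$$
\sum_jl(w_j)\le\log|A_0|+r+1\le\sum_jm_j+O(\Delta).
$$
Therefore $\sum_j[l(w_j)-m_j]_+=O(\Delta)$ as well.

Let $z_j$ be $w_j$, cut or padded with zeros to length $m_j$. Let $F$ consist of $F_0$ and the $O(\Delta)$ bits that were cut off. Item 2 is clear. Item 1 holds because $C(A_0)=O(\Delta)$. Finally,
$$
C_{t_j+2\gamma}(A_{j+1}\cnd F)\le C_{t_j+\gamma}(z_j\cnd F)+O(\log n),
$$
so item 3 follows from \eqref{tele} for $H=F$.
\end{proof}

We also need a standard property of small-bias sets \cite{nn,ar}.

\begin{lemma}[Proved in Appendix]\label{shift}
Given $0\le k\le m$, one can compute a list $\Gamma(m,k)$ of $O((m+1)2^k)$ strings of length $m$ with the following property. If $X$ contains at least half of $\{0,1\}^m$, then fewer than $2^{m-k}$ strings $v$ satisfy $v\oplus\sigma\notin X$ for all $\sigma\in\Gamma(m,k)$.
\end{lemma}

The game below builds on Muchnik's game interpretation of complexity \cite{mmsv}. There, two players supply descriptions, and a computable strategy is played against the universal machine. We divide the play into levels and add positions at which the argument of $\Phi$ is chosen.

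\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: The game.}
Put $t_{-1}=0$. There are rounds $j=0,\dots,r$. In round $j$, first the player Max and then the player Min make a \emph{move}. A move is a function $e\colon W\to\{0,\dots,N,\infty\}$ with
\begin{equation}\label{kraft}
\sum_{y\in W}2^{-e(y)}\le2^{-t_{j-1}}.
\end{equation}
After the two moves, a block $v_j\in\{0,1\}^{m_j}$ is chosen.

At the end, let $e^*$ be the pointwise minimum of $N$ and all the moves. The \emph{value} of the final position is $\Phi(v_0\dots v_r,e^*)$.

Values of earlier positions are defined by backward induction. We take the maximum where Max moves, the minimum where Min moves, and the lower \emph{median} where a block is chosen. Let $V$ be the value of the initial position. The game is finite, so $V$ is computable from $\Phi,g,n,\eps$.

We prove that $I(x)\ge V-O(\Delta)$ by examining one play.

\emph{Step 2: The play.}
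Max always makes his first optimal move.

Min follows the universal prefix machine. In round $j$ she assigns to $y$ the least length of a program for $y$ whose halting time lies in $(\tau_{t_{j-1}},\tau_{t_j}]$. She assigns $\infty$ if there is no such program of length at most $N$. This move satisfies \eqref{kraft}.

When $v_j$ is to be chosen, let $X_j$ be the set of blocks that do not decrease the value. It contains at least half of all blocks. Let $k_j$ be the least $k$ such that $z_j\oplus\sigma\in X_j$ for some $\sigma\in\Gamma(m_j,k)$. It exists, since $k=m_j$ works by Lemma~\ref{shift}. Let $\sigma_j$ be the first such $\sigma$, and choose $v_j=z_j\oplus\sigma_j$.

The value never decreases in this play. So for $v=v_0\dots v_r$,
\begin{equation}\label{payoff}
\Phi(v,e^*)\ge V.
\end{equation}

By Lemma~\ref{blocks}(2), the position just before the choice of $v_j$ is computed from $F$, $\omega_{t_j}$ and a shortest program for $\Phi$. So is the set $X_j$. This computation is $(t_j+O(\eps))$-fast. Indeed, $\Phi$ is produced within $\tau_{O(\log n)}$ steps, and the time needed to solve the game is bounded by a computable function of $n$ and the size of $\Phi$.

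\emph{Step 3: The string $v$ is totally equivalent to $x$.}
Suppose that $k_j>0$. By minimality of $k_j$, the block $z_j$ is one of the fewer than $2^{m_j-k_j+1}$ exceptional strings for $X_j$ and $\Gamma(m_j,k_j-1)$. Hence
$$
C_{t_j+\gamma}(z_j\cnd F)\le m_j-k_j+O(\log n).
$$
Lemma~\ref{blocks}(3) now gives $\sum_jk_j=O(\Delta)$.

Each $\sigma_j$ is described by $m_j$, $k_j$ and its index in $\Gamma(m_j,k_j)$, which takes $k_j+O(\log n)$ bits. So $C(\sigma_0\dots\sigma_r)=O(\Delta)$. With Lemma~\ref{blocks}(1) this gives $DT(x,v)=O(\Delta)$.

\emph{Step 4: The function $e^*$ is close to $\bar C$.}
If $y$ has a program of length at most $t_r$ on the prefix machine, that program halts by time $\tau_{t_r}$. Then Min's moves ensure $e^*(y)\le C(y)+O(\log n)$. Otherwise $C(y)\ge t_r-O(\log n)\ge N-O(\Delta)$. As $e^*\le N$, in both cases $e^*(y)\le\bar C(y)+O(\Delta)$.

Conversely, let $e$ be the move of either player in round $j$. By Step 2, $C(e)\le t_j+O(\Delta)$. By \eqref{kraft}, at most $2^{i-t_{j-1}}$ strings $y$ have $e(y)=i$. Each of them therefore satisfies
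$$
C(y)\le t_j+(i-t_{j-1})+O(\Delta)\le i+O(\Delta).
$$
Hence $\bar C(y)\le e^*(y)+O(\Delta)$ for all $y\in W$.

\emph{Step 5: Conclusion.}
By \eqref{payoff}, Step 4 and the Lipschitz condition, $I(v)\ge V-O(\Delta)$. By Step 3 and invariance, $I(x)\ge V-O(\Delta)$.

For the opposite inequality, let Max follow the prefix machine and let Min play optimally. Let $X_j$ be the set of blocks that do not increase the value. It also contains at least half of all blocks. Steps 2--4 apply with \eqref{payoff} reversed, and give $I(x)\le V+O(\Delta)$.
\end{proof}

\section{Sharpness of the classification}\label{sharp}

\begin{theorem}\label{converse}
If two strings of length $n$ agree on all invariants up to $d\ge\log n$, then their $\Omega$-profiles are $O(d)$-close.
\end{theorem}

\begin{theorem}\label{optimal}
Let $\eps\le n/16$. There are two $O(\eps)$-$\Omega$-normal strings of length $n$ with $O(\log n)$-close $\Omega$-profiles on which some invariant differs by at least $\sqrt{n\eps}/30$.
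\end{theorem}

Both proofs use the fact that a functional can refer to $\omega_t$. For $w\in\{0,1\}^{3N}$, let $\rho(w)$ be the least complexity, truncated at $N$, of a subset of $\{0,1\}^{3N}$ of size at most $2^{2N}$ that contains $w$. For a finite set $T$ and $t\le N$ put
$$
R_t(T)=\min\Bigl\{N,\ \min_w\bigl(C(T,w)+[t-\rho(w)]_+\bigr)\Bigr\}-t.
$$
This expression depends only on $\min\{C,N\}$, and is Lipschitz in that function.

\begin{lemma}[Proved in Appendix]\label{define}
$R_t(T)=\min\{N-t,\ C(T\cnd\omega_t)\}+O(\log n)$.
\end{lemma}

Below, $T$ and $T_j$ range over sets of strings of length at most $n$.

\begin{proof}[Proof of Theorem~\ref{converse}]
Put
$$
J_{t,b}(x)=\min_{T\ni x}\max\{0,\ R_t(T),\ \lceil\log|T|\rceil-b\}.
$$
This is an invariant: if a total program maps $x$ to $x'$, replace $T$ by its image, discarding strings longer than $n$.

For $b=q_x(t)$, Lemma~\ref{basic}(2) gives $J_{t,b}(x)=O(\log n)$. So the other string $x'$ satisfies $J_{t,b}(x')=O(d)$. If $t\le N-O(d)$, Lemmas~\ref{define} and~\ref{basic}(2) yield $q_{x'}(t+O(d))\le q_x(t)+O(d)$. The argument is symmetric in $x$ and $x'$.
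\end{proof}

\begin{remark}
Steepness cannot be dropped from Corollary~\ref{cor}. Suppose that the boundary of a simple profile contains a long segment of slope $-1$ before the minimal sufficient statistic. Take a curve $g$ that follows this segment, and another that stays constant along it and is otherwise the same.

By \eqref{pq}, the two curves give the same profile. By Theorem~\ref{exist}, both are realized by normal strings. By Theorem~\ref{converse}, some invariant separates these strings.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{optimal}]
We construct a string whose best models are strong individually but not jointly.

Let $r=\lfloor n/(2\Delta)\rfloor$; then $r\eps\ge\Delta/8$. Identify $\{0,1\}^\Delta$ with a field, and $\{0,1\}^\eps$ with a subset of it. Put $t_j=(2j-1)\Delta$.

Use Theorem~\ref{exist} to obtain
$$
z=o_1w_1v_1\dots o_rw_rv_r,\qquad l(o_j)=\eps,\quad l(w_j)=l(v_j)=\Delta,
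$$
where $o_jw_j$ joins the computable prefix at level $t_j$, and $v_j$ joins it at level $t_j+\Delta$. Let $x$ consist of the points $(v_j,\,o_jv_j+w_j)$, $j=1,\dots,r$, padded with zeros to length $n$. Put $g(t)=\Delta\,[2r-\lfloor t/\Delta\rfloor]_+$.

Given $\omega_t$, we recover $z$ from $x$ and those $o_j$ that are not yet in the computable prefix. So Theorem~\ref{exist}(1) gives
\begin{equation}\label{low}
C_t(x)\ge g(t)-O(\log n),
\end{equation}
unless $t$ lies within $O(\log n)$ below a multiple of $\Delta$. By monotonicity, $C_t(x)\ge g(t^+)-O(\log n)$ for all $t\le N$.

At level $t_j-\Delta$, take the model that fixes the first $j-1$ points and the padding. At level $t_j$, take its subset $A_j$ in which the $j$th point lies on the line $\ell_j$ with slope $o_j$ and intercept $w_j$. From level $2r\Delta$ on, take $\{x\}$.

These models are $O(\eps)$-strong, since $x$ and $o_j$ determine $\ell_j$. At the corresponding levels $t$ they have log-size $g(t)$ and complexity $O(\log n)$ given $\omega_t$. So $x$ is $O(\eps)$-$\Omega$-normal, and $q_x$ is $O(\log n)$-close to $g$.

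Let $x^\circ$ be the string of length $n$ that Theorem~\ref{exist} provides for $g$. Define
$$
J(y)=\min_{T_1,\dots,T_r\ni y}\ \max_j\ \max\{CT(T_1,\dots,T_r\cnd y),\ C(T_j\cnd\omega_{t_j}),\ \log|T_j|-g(t_j)\}.
$$
By Lemma~\ref{define} and Example~\ref{formulas}, $\min\{J,n\}$ is within $O(\log n)$ of an invariant. Cylinders show that $J(x^\circ)=O(\log n)$. It remains to prove that $J(x)>d$, where $d=\lfloor\Delta/20\rfloor$. Suppose that $T_1,\dots,T_r$ witness $J(x)\le d$.

Fix $j$. For a point of the plane, consider the strings that have this point in position $j$ and share with $x$ the earlier points and the padding. Define the \emph{weight} of the point as the fraction of these strings that lie in $T_j$. The total weight is at most $2^{\Delta+d}$. Call a line \emph{heavy} if its weight is at least $2^{\Delta-2d}$.

Applying \eqref{low} and Lemma~\ref{basic}(2) to $T_j\cap A_j$ shows that $\ell_j$ is heavy. There are fewer than $M=2^{3d+2}$ heavy lines, since $M$ of them would cover weight at least $M2^{\Delta-2d}-M^2>2^{\Delta+d}$.

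So fewer than $M$ points of $\ell_j$ lie on another heavy line. If the $j$th point of $x$ were one of them, $x$ would have a model of log-size at most $g(t_j)-\Delta+3d+2$ and complexity at most $d+O(\log n)$ given $\omega_{t_j}$. By Lemma~\ref{basic}(2), this contradicts \eqref{low}.

Thus $\ell_j$ is the only heavy line through the $j$th point of $x$, and it can be found from $x$ and $T_j$. This holds for every $j$, so $CT(z\cnd x)\le d+O(\log n)$. Then $z$ has a model of complexity at most $d+O(\log n)$ and log-size at most $2r\Delta$. Hence
$$
C_{d^+}(z)\le2r\Delta+d+O(\log n).
$$
But $d^+<\Delta$, so Theorem~\ref{exist} gives $C_{d^+}(z)\ge2r\Delta+r\eps-O(\log n)$. Since $r\eps\ge\Delta/8$, this is a contradiction.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{basic}]
1) If $C(\tau)\le t$ and $\tau\ge\tau_s$, then $s-O(\log s)\le C(\omega_s)\le t+O(\log s)$. Hence $s\le t+O(\log n)$.

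2) The first claim follows from the definition. For the second, consider the time needed to produce $T$ from $\omega_t$ and then any element of $T$ from its index. The maximum of this time over all indices has complexity at most $t+a+O(\log n)$. Apply item 1.

3) For the first inequality, compose the two programs. For the second, let $b=C_t(y,w)$. Suppose that $U_{t,b}$ has between $2^k$ and $2^{k+1}$ pairs with first component $y$. Describe $w$ by its index among these pairs. Describe $y$ by its index among the at most $2^{b-k+O(\log n)}$ strings that are first components of at least $2^k$ pairs. Both decodings are $t$-fast.

4) Let $p$ be a shortest program for $A$ on the prefix machine, with least halting time $\tau$ among such programs. Then $l(p)\le C(A)+O(\log n)$. Define $s$ by $\tau_s<\tau\le\tau_{s+1}$; then $s<l(p)$.

From $A$, $l(p)$ and $s$ we find $\tau$, and hence $\omega_s$. This gives the first claim. Symmetry of information gives the second.

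Fewer than $2^{l(p)-s}$ programs of length $l(p)$ halt in $(\tau_s,\tau_{s+1}]$. Let $b=\lceil\log|A|\rceil$, and let $T$ be the union of the sets of size at most $2^b$ that these programs print. Then $y\in T$, $\log|T|\le l(p)-s+b$ and $C(T\cnd\omega_s)=O(\log n)$. Item 2 gives the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exist}]
Choose $k=O(\log n)$ with $2^k>(N+1)^2$. Let $Z_t$ be the set of strings $y$ of length $m$ with $C_t(y)<g(t)-k$. Then $|Z_t|\le(N+1)2^{g(t)-k}$.

Let $u_0$ consist of $m-g(0)$ zeros. For $t>0$, let $u_t$ be the first extension of $u_{t-1}$ of length $m-g(t)$ whose cylinder contains the smallest fraction of strings from $Z_0\cup\dots\cup Z_{t-1}$. It is computable from $m$, $g$ and $\omega_t$.

By averaging and induction, the set $Z_0\cup\dots\cup Z_t$ occupies a fraction at most $(t+1)(N+1)2^{-k}<1$ of the cylinder of $u_t$. So $u_N$ has an extension $z$ outside all the $Z_t$. This proves items 1 and 2.

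Let $m=n$. The cylinder of $u_t$ is an $O(\log n)$-strong model for $z$. Its log-size is $g(t)\le q_z(t)+k$, and its complexity given $\omega_t$ is at most $C(g)+O(\log n)$. This gives $\Omega$-normality and, with Lemma~\ref{basic}(2), the closeness of $q_z$ to $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{shift}]
Let $\beta=2^{-k/2-1}$. By Hoeffding's inequality and the union bound, there is a list of $O((m+1)2^k)$ strings on which every non-trivial character of $\{0,1\}^m$ has average at most $\beta$ in absolute value. Find one by search.

Let $Y$ be the set of exceptional strings, and let $\mu$ denote density. For uniform $v$ and a random $\sigma$ from the list, Parseval's identity and the Cauchy--Schwarz inequality give
$$
0=\Pr[v\in Y,\ v\oplus\sigma\in X]\ge\mu(X)\mu(Y)-\beta\sqrt{\mu(X)\mu(Y)}.
$$
Hence $\mu(Y)\le2\beta^2<2^{-k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{define}]
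By symmetry of information it suffices to show that
$$
R_t(T)+t=\min\{N,C(T,\omega_t)\}+O(\log n).
$$

The sets of complexity less than $t$ and size at most $2^{2N}$ do not cover $\{0,1\}^{3N}$. The first uncovered string $w$ has $\rho(w)\ge t$. By Lemma~\ref{basic}(1), $C(w\cnd\omega_t)=O(\log n)$. This gives the upper bound.

For the lower bound, consider any $w$ with $C(T,w)\le N$. Apply Lemma~\ref{basic}(4) to the model $\{w\}$. We get $s$ with $C(\omega_s\cnd w)=O(\log n)$ and $C_{s^+}(w)\le N+O(\log n)$. By Lemma~\ref{basic}(2), $\rho(w)\le s+O(\log n)$. Therefore
$$
C(T,\omega_t)\le C(T,w)+[t-s]_++O(\log n)\le C(T,w)+[t-\rho(w)]_++O(\log n),
$$
as required.
\end{proof}

\end{document}
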